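\documentclass[aps,pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\nn}{\nonumber \\}

\begin{document}

\title{Network size, cycle affinity and the decay of Fisher information in finite Markov jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The temporal Fisher information $I(t)$ limits the rate of change of every observable of a stochastic system.
Ito and Dechant showed that it cannot increase under Markovian dynamics without explicit time dependence.
We determine how fast it has to decrease for jump processes with $N$ states and time-independent rates.
For all rates and all non-stationary initial distributions, the time scale $I^{-1/2}$ grows with slope at least $1/(N-1)$, and this constant is optimal for every $N$.
Hence $t^2 I(t) \leq (N-1)^2$, which is the correct order in $N$.
Under detailed balance, $t^2 I(t)$ is at most the mean length of the loop-erased trajectory.
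This sharpens the known bound by the dynamical activity and gives $t^2 I(t) \leq N-1$, which is asymptotically attained.
We further show that the largest possible value of $t^2 I(t)$ remains $(1+o(1))N$ as long as all cycle affinities are $o(\sqrt{N/\ln N})$, whereas affinities much larger than $\sqrt{N}$ allow it to grow faster than $N$.
The results turn the mean and variance of one relaxing observable into a lower bound on the number of states, including hidden ones.
\end{abstract}

\maketitle

\section{Introduction}

A system that relaxes carries information about the time that has passed since it was prepared.
Information geometry quantifies this by the temporal Fisher information $I(t)$, whose square root $v_I(t)$ is the speed of the probability distribution in the Fisher metric.
By the Cram\'er-Rao inequality, no average can change faster than $v_I$ times the corresponding standard deviation \cite{Ito20,Nic20}.
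An upper bound on $I$ is therefore a speed limit for all observables at once.

Ito and Dechant \cite{Ito20} proved that $d_t I \leq 0$ for diffusion and jump processes with a time-independent generator.
They deduced that the initial speed limits the whole relaxation, and that an observed increase of $I$ reveals hidden variables.
Monotonicity does not say how much the system must slow down, and the initial speed is infinite for a system prepared in a single state that it can leave.

The quantitative bounds that we know of involve a cost of the process.
Reference~\cite{Ito20} itself bounds the decay of $I$ for diffusions in terms of the entropy production rate.
For jump processes, the thermodynamic and kinetic uncertainty relations \cite{Koy20,DiT19,Has23} yield
\begin{align}
t^2 I(t) \leq \min \big\{ \Sigma(t)/2, \ \mathcal{K}(t) \big\}, \label{known}
\end{align}
where $\Sigma$ is the entropy produced and $\mathcal{K}$ the mean number of jumps up to time $t$; this form is given by Nishiyama and Hasegawa \cite{Nis25}.
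The two costs can be combined \cite{Vo22}, and $\mathcal{K}$ can be replaced by the information contained in the transition counts \cite{Pre25,Zhe26}.
These quantities depend on the rates, and they can be arbitrarily large on a fixed network.

A separate line of work limits timekeeping by the structure of the network.
An absorption time with $N$ transient states has relative variance at least $1/N$ \cite{Ald87}.
The ratio of frequency to damping of an eigenmode is bounded by the number of states \cite{Dmi46} and by the cycle affinities \cite{Bar17,Ohg23}.
Recently, these ideas were extended to the number of coherent modes \cite{Bau26} and to stationary power spectra \cite{Jia26}.
Such results do not by themselves bound $I(t)$ far from the steady state, where many modes are superposed.
For example, the chain in Section~\ref{sec-line} has no oscillating mode, and yet $t^2 I(t)$ reaches approximately $N$.

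In this work, we bound $I(t)$ for finite jump processes with time-independent rates and arbitrary initial distributions.
Our first main result replaces monotonicity by the inequality $d_t I \leq -2 I^{3/2}/\ell$, where $\ell \leq N-1$ is the length of the longest self-avoiding path in the network.
The constant is optimal on every network, and integration gives $v_I(t) \leq \ell/t$.

Our second main result is that, under detailed balance, only the jumps that survive the erasure of loops need to be counted in Eq.~\eqref{known}.
This lowers the maximal speed to $\sqrt{\ell}/t$.
Our third main result connects the two regimes.
Up to a factor $\sqrt{\ln N}$, a cycle affinity of order $\sqrt{N}$ is necessary and sufficient to exceed $\sqrt{N}/t$ by a constant factor.

\section{Intrinsic speed of a jump process} \label{sec-setup}

We consider $N < \infty$ states with time-independent rates $W_{ij} \geq 0$ for jumps from $j$ to $i \neq j$.
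With $W_{jj} = -\sum_{i \neq j} W_{ij}$, the probabilities obey $\dot{p} = W p$ for $t \geq 0$.
Transitions may be one-way, and the process need not be irreducible.
We discard states that cannot be reached from the initial distribution, so that $p_i(t) > 0$ for $t > 0$.
This can only lower the upper bounds stated below.

In terms of the score $a_i = \dot{p}_i/p_i$, the temporal Fisher information and the speed limit of Ref.~\cite{Ito20} for an observable $r$ read
\begin{align}
I = v_I^2 = \sum_i p_i a_i^2, \qquad \big\vert d_t \av{r}_t \big\vert \leq \sqrt{\av{\Delta r^2}_t} \, v_I . \label{cr}
\end{align}
We exclude stationary initial distributions, for which $I$ vanishes identically.
Then $\dot{p}(t) = e^{tW} \dot{p}(0) \neq 0$, and $0 < I(t) < \infty$ for $t>0$.
Our starting point is the pair of identities
\begin{subequations} \label{identities}
\begin{align}
I &= \sum_{i \neq j} W_{ij} p_j (a_i - a_j), \label{id-I} \\
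D \equiv - d_t I &= \sum_{i \neq j} W_{ij} p_j (a_i - a_j)^2 , \label{id-D}
\end{align}
\end{subequations}
whose derivation is recalled in Appendix~\ref{app-flow}.
The second is the identity from which Ito and Dechant obtained monotonicity.

The network is the directed graph with an edge $j \to i$ whenever $W_{ij} > 0$.
We denote by $\ell$ the largest number of edges in a directed self-avoiding path, so that $1 \leq \ell \leq N-1$.
A directed simple cycle $c$ with $n_c \geq 3$ edges has the affinity
\begin{align}
\mathcal{A}_c = \sum_{(j \to i) \in c} \ln \frac{W_{ij}}{W_{ji}},
\end{align}
which is $+\infty$ if the cycle contains a one-way transition.
We measure the strength of the driving by
\begin{align}
\kappa = \max_c \ n_c \tanh \frac{\mathcal{A}_c}{2 n_c}, \label{kappa}
\end{align}
with $\kappa = 0$ if there is no such cycle.
Reversing a cycle of finite affinity changes the sign of $\mathcal{A}_c$, so $0 \leq \kappa \leq \min\{N, \mathcal{A}_\text{max}/2\}$, where $\mathcal{A}_\text{max}$ is the largest affinity.
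Detailed balance implies $\kappa = 0$.
The condition $\kappa = 0$ also permits one-way transitions that lie on no cycle, such as absorption.

\section{Minimal decay rate of the Fisher information} \label{sec-decay}

Our first result is the following statement.
\emph{For every process of Section~\ref{sec-setup} and all $t > 0$,}
\begin{align}
d_t I \leq - \frac{2}{\ell} I^{3/2}, \quad \text{i.e.} \quad d_t \frac{1}{v_I} \geq \frac{1}{\ell} \geq \frac{1}{N-1} . \label{main1}
\end{align}
\emph{On every network, $1/\ell$ is the largest constant for which this holds for all rates and initial distributions.}

To prove the inequality, we regard $W_{ij} p_j$ as a flow on the network, with net inflow $\dot{p}_i$ at state $i$.
By the flow decomposition theorem (Appendix~\ref{app-flow}), it is a sum of nonnegative flows around cycles and of flows $w_\gamma > 0$ along self-avoiding paths $\gamma$, where
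\begin{align}
\sum_\gamma w_\gamma = \frac{1}{2} \sum_i p_i \vert a_i \vert \leq \frac{v_I}{2} . \label{path-weight}
\end{align}
For an edge $e = (j \to i)$ and a function $f$ of the state, we write $\delta_e f = f_i - f_j$.
Since $\delta_e a$ sums to zero around a cycle, only the paths contribute to Eq.~\eqref{id-I}.
The cycles make a nonnegative contribution to Eq.~\eqref{id-D}.
The Cauchy-Schwarz inequality thus gives
\begin{align}
I^2 &= \Big( \sum_\gamma w_\gamma \sum_{e \in \gamma} \delta_e a \Big)^2 \nn
&\leq \Big( \ell \sum_\gamma w_\gamma \Big) \sum_\gamma w_\gamma \sum_{e \in \gamma} (\delta_e a)^2 \leq \frac{\ell v_I}{2} D ,
\end{align}
which is Eq.~\eqref{main1}.
Optimality is proved in Section~\ref{sec-saturation}.

Integrating from $s$ to $t$, with $0 < s < t$, and then letting $s \to 0$, we find
\begin{align}
v_I(t) \leq \frac{v_I(s)}{1 + (t-s) v_I(s)/\ell}, \qquad v_I(t) \leq \frac{\ell}{t} . \label{main1-int}
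\end{align}
Together with Eq.~\eqref{cr}, this gives a speed limit in which neither the rates nor the preparation appear,
\begin{align}
\big\vert d_t \av{r}_t \big\vert \leq \frac{N-1}{t} \sqrt{\av{\Delta r^2}_t} .
\end{align}

Equation~\eqref{main1-int} also restricts the statistical length $\mathcal{L} = \int_0^t ds \, v_I(s)$.
If all $p_i(0) > 0$, it gives $\mathcal{L} \leq \ell \ln (1 + t v_I(0)/\ell)$, or
\begin{align}
t \geq \frac{\ell}{v_I(0)} \big( e^{\mathcal{L}/\ell} - 1 \big) .
\end{align}
Monotonicity alone gives only the linear term $\mathcal{L}/v_I(0)$ of this expression.

\section{Detailed balance and loop-erased trajectories} \label{sec-balance}

Without driving, loops can be removed from individual trajectories as well as from the flow.
Given a trajectory $X$ on $[0,t]$, set $x_0 = X(0)$.
As long as $x_k \neq X(t)$, let $x_{k+1}$ be the state entered at the last departure from $x_k$.
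The resulting self-avoiding path $(x_0, \ldots, x_n)$ ends at $X(t)$ and is the loop erasure of the trajectory \cite{Law10}.
We denote its mean length by $\av{n}_t$.

Our second result is proved in Appendix~\ref{app-loop}.
\emph{If $\kappa = 0$, in particular under detailed balance, then for every initial distribution and all $t > 0$,}
\begin{align}
t^2 I(t) \leq \av{n}_t \leq \min \big\{ \mathcal{K}(t), \ \ell \big\} . \label{main2}
\end{align}
The second inequality holds because the path is self-avoiding and each of its steps is a jump of the trajectory.
The first rests on the fact that, for $\kappa = 0$, the total weight of the loops at a state is a log-convex function of their duration.

In this class of processes, Eq.~\eqref{main2} is therefore always at least as strong as the kinetic part of Eq.~\eqref{known}.
It is strictly stronger whenever a state can be revisited.
On a tree, $n$ is the distance between $X(0)$ and $X(t)$, and the bound can be evaluated from two snapshots.

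The weaker consequence $t^2 I \leq N-1$ for reversible chains could also be derived by applying Eq.~\eqref{known} to the pure-birth representation that underlies the work of Miclo and Fill \cite{Mic10,Fil09}, which builds on Ref.~\cite{Mic79}.
We have not seen this consequence stated.
That route does not involve the loop-erased length, and we do not use it.

\section{Thermodynamic driving and the maximal speed} \label{sec-driving}

Equations~\eqref{main1-int} and \eqref{main2} differ by a factor $\ell$ in $I$, which raises the question of how much driving is needed to pass from one to the other.
Our third result is proved in Appendix~\ref{app-driving}.
\emph{For every process of Section~\ref{sec-setup}, all $t > 0$ and all $0 < \epsilon \leq 1$,}
\begin{align}
t \, v_I(t) \leq \frac{\sqrt{\ell} + (1 + \sqrt{2} \kappa) \sqrt{1 + \epsilon^{-1} \ln N}}{1 - \epsilon/3} . \label{main3}
\end{align}
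The rates enter only through the affinities.
Energy differences, barrier heights and the number of driven cycles are unrestricted.

To describe how sharp this is, let $\mathcal{M}(N,\kappa)$ be the supremum of $t^2 I(t)$ over all times and all processes with at most $N$ states and driving strength at most $\kappa$.
\emph{There are absolute constants $C_1, C_2 > 0$ such that, for $N \geq 3$ and $0 \leq \kappa \leq N$,}
\begin{align}
C_1 (N + \kappa^2) \leq \mathcal{M} \leq C_2 \min \big\{ N^2, \ N + \kappa^2 \ln N \big\} . \label{law}
\end{align}
\emph{Moreover, as $N \to \infty$,}
\begin{align}
\frac{\mathcal{M}(N,\kappa)}{N} \to
\begin{cases}
1 & \text{if } \kappa^2 \ln N / N \to 0, \\
\infty & \text{if } \kappa^2 / N \to \infty .
\end{cases} \label{threshold}
\end{align}
The upper bounds in Eq.~\eqref{law} follow from Eq.~\eqref{main1-int} and from Eq.~\eqref{main3} with $\epsilon = 1$.
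In the first case of Eq.~\eqref{threshold}, Eq.~\eqref{main3} gives $\limsup \mathcal{M}/N \leq (1-\epsilon/3)^{-2}$ for every fixed $\epsilon$, and we let $\epsilon \to 0$.
All lower bounds follow from the examples in Eqs.~\eqref{line} and \eqref{ring} below.

Thus the detailed-balance limit, including its leading constant, persists far from equilibrium.
In a large network, affinities that stay bounded do not raise $\mathcal{M}$ to leading order.

\section{Examples}

\subsection{Saturation of the decay rate} \label{sec-saturation}

Label the states along a longest path by $k = 0, \ldots, \ell$.
For small $\eta > 0$, give each interior state the probability $\eta$ and divide the rest equally between the two ends.
Set
\begin{align}
a_k = \frac{2k}{\ell} - 1, \quad J_k = \sum_{i \geq k} p_i a_i, \quad W_{k,k-1} = \frac{J_k}{p_{k-1}},
\end{align}
with all other rates zero.
The sequence $a_k$ increases and has mean zero, so $J_k > 0$ for $1 \leq k \leq \ell$, while $J_0 = J_{\ell+1} = 0$.
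Since $\dot{p}_k = J_k - J_{k+1} = p_k a_k$, it is indeed the score at $t = 0$.
Every jump raises the score by $2/\ell$, and Eq.~\eqref{identities} gives $D = 2I/\ell$.
As $\eta \to 0$ we have $I \to 1$, and therefore
\begin{align}
d_t \frac{1}{v_I} = \frac{D}{2 v_I^3} = \frac{1}{\ell v_I} \to \frac{1}{\ell} .
\end{align}

To realize this on the full network, first give the remaining states a small total probability $\eta'$, which multiplies $I$ and $D$ by $1 - \eta'$.
Then switch on the remaining edges with sufficiently small rates.
For positive $p$, both $I$ and $D$ are continuous in $p$ and $W$.
Hence $d_t (1/v_I)$ can be brought arbitrarily close to $1/\ell$ at a positive time, which proves the optimality of Eq.~\eqref{main1}.

\subsection{One-way chain} \label{sec-line}

Consider the chain $0 \to 1 \to \cdots \to \ell$ with unit rates and $\ell \geq 2$, started at $0$.
Here $N = \ell + 1$ and $\kappa = 0$.
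The state is $X(t) = \min\{Y,\ell\}$, where $Y$ is Poisson distributed with mean $t$.
Thus $d_t \av{X}_t = \Pr(Y < \ell)$.
Truncation cannot increase the variance, so $\av{\Delta X^2}_t \leq t$, and Eq.~\eqref{cr} gives $t^2 I \geq t \Pr(Y < \ell)^2$.
At $t = \ell - \ell^{2/3}$, Chebyshev's inequality yields $\Pr(Y \geq \ell) \leq \ell^{-1/3}$, and so
\begin{align}
t^2 I(t) \geq \ell \big( 1 - \ell^{-1/3} \big)^3 . \label{line}
\end{align}
Equation~\eqref{main2} is therefore asymptotically attained.
By continuity, this remains true when sufficiently small reverse rates are added, in which case detailed balance holds.

The example also shows how far apart Eqs.~\eqref{known} and \eqref{main2} can be.
Attach one more state to the end of the chain, with a large exchange rate in both directions.
Merging the last two states recovers the one-way chain, so Eq.~\eqref{line} still holds, and Eq.~\eqref{main2} gives $t^2 I \leq \ell + 1$.
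By contrast, $\mathcal{K}$ diverges with the exchange rate, and $\Sigma$ diverges as the reverse rates along the chain vanish.
Close to equilibrium, on the other hand, the entropic part of Eq.~\eqref{known} can be the better bound.

\subsection{Driven ring}

On a ring of $N \geq 3$ states, take forward and backward rates $(1 \pm \kappa/N)/2$ with $0 \leq \kappa \leq N$.
The driving strength \eqref{kappa} is then exactly $\kappa$.
Put $\theta = 2\pi/N$, $\alpha = 1 - \cos\theta$ and $\beta = (\kappa/N) \sin\theta$.
Starting from state $0$, we have $\av{e^{\mathrm{i} \theta X}}_s = e^{(-\alpha + \mathrm{i}\beta)s}$.

Fix $t = 1/\alpha$ and choose $r(x) = \sin(\theta x - \beta t)$.
Its variance is at most one, and its mean $e^{-\alpha s} \sin[\beta(s-t)]$ has derivative $\beta/e$ at $s = t$.
Equation~\eqref{cr} gives
\begin{align}
t \, v_I(t) \geq \frac{\beta}{e \alpha} = \frac{\kappa}{e N} \cot \frac{\pi}{N} \geq \frac{\kappa}{3\sqrt{3} \, e}, \label{ring}
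\end{align}
where we used that $N^{-1} \cot(\pi/N)$ increases with $N$.
For the one-way ring, $\kappa = N$, so the order $N/t$ in Eq.~\eqref{main1-int} cannot be improved.

\section{Counting hidden states}

Suppose that an experiment distinguishes $m$ outcomes, and let $I_y = v_y^2$ be the temporal Fisher information of their probabilities.
The criterion of Ref.~\cite{Ito20} excludes a time-independent Markov model on these outcomes if $d_t (1/v_y) < 0$ at some time.
By Eq.~\eqref{main1}, such a model is already excluded if
\begin{align}
d_t \frac{1}{v_y} < \frac{1}{m-1} . \label{test}
\end{align}
By Section~\ref{sec-saturation}, this threshold cannot be raised.

For instance, take the reaction $0 \to 1 \to 2$ with unit rates, started at $0$, and observe only whether the product $2$ has formed.
This has probability $1 - (1+t) e^{-t}$, so that
\begin{align}
\frac{1}{I_y(t)} = (1+t) \frac{e^t - 1 - t}{t^2} = \frac{1}{2} + \frac{2}{3} t + O(t^2) .
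\end{align}
All Taylor coefficients are positive.
Hence $I_y$ decreases at all times, and the monotonicity criterion does not detect the intermediate.
However, $d_t (1/v_y) \to \sqrt{2}/3 < 1$ as $t \to 0$, so Eq.~\eqref{test} with $m = 2$ does.

The integrated bounds also estimate how many states there are.
For any observable, let $\zeta = t \vert d_t \av{r}_t \vert / \av{\Delta r^2}_t^{1/2}$, where $t$ is the time since the preparation.
Every finite model with time-independent rates that reproduces the data satisfies
\begin{align}
N \geq 1 + \zeta, \qquad \text{and} \quad N \geq 1 + \zeta^2 \ \text{ if } \kappa = 0 .
\end{align}
If $N$ is known, $\zeta^2 > N-1$ proves that the network contains a driven cycle, and Eq.~\eqref{main3} with $\epsilon = 1$ gives
\begin{align}
\mathcal{A}_\text{max} \geq \sqrt{2} \bigg( \frac{2\zeta/3 - \sqrt{N-1}}{\sqrt{1 + \ln N}} - 1 \bigg) .
\end{align}
Unlike the spectral tests of Ref.~\cite{Bau26}, these estimates require neither oscillations nor a fit of relaxation modes.

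\section{Discussion}

On a finite network with time-independent rates, the Fisher information decays at a minimal rate that is fixed by the longest path.
The largest speed that can remain at time $t$ is of order $N/t$ in general, and asymptotically $\sqrt{N}/t$ in the absence of strong driving.
Since the constant in Eq.~\eqref{main1} is optimal and vanishes as $\ell \to \infty$, the monotonicity of Ref.~\cite{Ito20} is what remains of it when the size is unrestricted.
Our results do not cover diffusions or time-dependent rates.

Two quantitative questions remain open.
We do not know whether the logarithm in Eq.~\eqref{law} can be removed, so the threshold in Eq.~\eqref{threshold} is located only up to a factor $\sqrt{\ln N}$.
Further, for unrestricted driving and large $N$, our bounds place the supremum of $t v_I/N$ only between $1/(\pi e)$ and $1$, because the example of Section~\ref{sec-saturation} establishes saturation at a single instant.

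\begin{thebibliography}{99}
\bibitem{Ito20} S. Ito and A. Dechant, Phys. Rev. X \textbf{10}, 021056 (2020); arXiv:1810.06832.
\bibitem{Nic20} S. B. Nicholson, L. P. Garc\'ia-Pintos, A. del Campo, and J. R. Green, Nat. Phys. \textbf{16}, 1211 (2020).
\bibitem{Koy20} T. Koyuk and U. Seifert, Phys. Rev. Lett. \textbf{125}, 260604 (2020).
\bibitem{DiT19} I. Di Terlizzi and M. Baiesi, J. Phys. A \textbf{52}, 02LT03 (2019).
\bibitem{Has23} Y. Hasegawa, Nat. Commun. \textbf{14}, 2828 (2023).
\bibitem{Nis25} T. Nishiyama and Y. Hasegawa, arXiv:2504.04790.
\bibitem{Vo22} V. T. Vo, T. Van Vu, and Y. Hasegawa, J. Phys. A \textbf{55}, 405004 (2022).
\bibitem{Pre25} K. Prech \emph{et al.}, Phys. Rev. X \textbf{15}, 031068 (2025); K. Macieszczak, arXiv:2407.09839.
\bibitem{Zhe26} J. Zheng and Z. Lu, arXiv:2611.41900.
\bibitem{Ald87} D. Aldous and L. Shepp, Stochastic Models \textbf{3}, 467 (1987).
\bibitem{Dmi46} N. Dmitriev and E. Dynkin, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{10}, 167 (1946).
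\bibitem{Bar17} A. C. Barato and U. Seifert, Phys. Rev. E \textbf{95}, 062409 (2017).
\bibitem{Ohg23} N. Ohga, S. Ito, and A. Kolchinsky, Phys. Rev. Lett. \textbf{131}, 077101 (2023).
\bibitem{Bau26} M. Baumann and C. Linnhoff-Popien, arXiv:2611.10252.
\bibitem{Jia26} C. Jia, arXiv:2610.23310.
\bibitem{Law10} G. F. Lawler and V. Limic, \emph{Random Walk: A Modern Introduction} (Cambridge University Press, 2010).
\bibitem{Mic10} L. Miclo, ESAIM Probab. Stat. \textbf{14}, 117 (2010).
\bibitem{Fil09} J. A. Fill, J. Theor. Probab. \textbf{22}, 587 (2009).
\bibitem{Mic79} C. A. Micchelli and R. A. Willoughby, Linear Algebra Appl. \textbf{23}, 141 (1979).
\bibitem{Ahu93} R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, \emph{Network Flows} (Prentice Hall, 1993).
\bibitem{Kei79} J. Keilson, \emph{Markov Chain Models: Rarity and Exponentiality} (Springer, 1979).
\bibitem{Mat06} P. Mathieu, Ann. Probab. \textbf{34}, 987 (2006).
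\bibitem{Dia96} P. Diaconis and L. Saloff-Coste, Ann. Appl. Probab. \textbf{6}, 695 (1996).
\end{thebibliography}

\onecolumngrid
\appendix

\section{Score identities and flow decomposition} \label{app-flow}

For any vectors $f$ and $q$, the definition of $W_{jj}$ gives
\begin{align}
\sum_i f_i (Wq)_i = \sum_{i \neq j} W_{ij} q_j (f_i - f_j) . \label{sbp}
\end{align}
The choice $f = a$, $q = p$ is Eq.~\eqref{id-I}.
Next, $d_t I = \sum_i (2 a_i \ddot{p}_i - a_i^2 \dot{p}_i)$ and $\ddot{p} = W \dot{p}$.
Applying Eq.~\eqref{sbp} to both terms, we obtain
\begin{align}
d_t I = \sum_{i \neq j} W_{ij} p_j \big[ 2 a_j (a_i - a_j) - (a_i^2 - a_j^2) \big] = - \sum_{i \neq j} W_{ij} p_j (a_i - a_j)^2 ,
\end{align}
which is Eq.~\eqref{id-D}.

We use the flow decomposition theorem \cite{Ahu93} in the following form.
\emph{A nonnegative flow on a finite directed graph, with net inflow $b_i$ at vertex $i$, is a sum of constant positive flows around directed simple cycles and along directed self-avoiding paths. The weights of the paths add up to $\frac{1}{2} \sum_i \vert b_i \vert$.}

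To see this, subtract from any cycle in the support the smallest flow on it, and repeat until no cycle is left.
This does not change $b$.
A maximal path in the remaining support starts at a vertex without inflow and ends at a vertex without outflow.
Subtracting the smallest flow $w$ on this path removes an edge from the support and lowers $\sum_i \vert b_i \vert$ by $2w$.
After finitely many such steps, the flow is zero.

\section{Bound by the loop-erased length} \label{app-loop}

\emph{Law of the loop erasure.}
We first derive the continuous-time version of the standard product formula for loop-erased walks \cite{Law10}.
For a set $U$ of states, let $W_U$ be the corresponding principal submatrix of $W$, with unchanged diagonal entries.
Then $(e^{t W_U})_{yx}$ is the probability to be at $y$ at time $t$ without having left $U$, starting from $x$.
Write $g_{U,x}(\tau) = (e^{\tau W_U})_{xx} > 0$.
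For $y \in U \setminus \{x\}$, variation of constants in the components other than $x$ gives
\begin{align}
(e^{t W_U})_{yx} = \sum_{z \in U \setminus \{x\}} \int_0^t d\tau \ g_{U,x}(\tau) \, W_{zx} \, \big( e^{(t-\tau) W_{U \setminus \{x\}}} \big)_{yz} . \label{last-exit}
\end{align}
The integrand is the probability density of those trajectories whose last departure from $x$ occurs at time $\tau$ and leads to $z$.

We iterate Eq.~\eqref{last-exit}.
For a self-avoiding path $\gamma = (x_0, \ldots, x_n)$, let $U_k$ be the complement of $\{x_0, \ldots, x_{k-1}\}$ and put $g_k = g_{U_k,x_k}$.
The $n$ last departures divide $[0,t]$ into intervals of lengths $t\xi_0, \ldots, t\xi_n$, where $\xi$ belongs to the simplex $\xi_k \geq 0$, $\sum_k \xi_k = 1$.
The joint density of the loop erasure $\gamma$ and of $\xi$ is then
\begin{align}
q_t(\gamma,\xi) = p_{x_0}(0) \ t^n \prod_{k=0}^{n-1} W_{x_{k+1} x_k} \prod_{k=0}^{n} g_k(t \xi_k) , \label{le-law}
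\end{align}
with respect to $d\xi = d\xi_0 \cdots d\xi_{n-1}$, understood as a unit point mass if $n = 0$.
In particular,
\begin{align}
p_i(t) = \sum_{\gamma : \, x_n = i} \int d\xi \ q_t(\gamma,\xi) . \label{le-marginal}
\end{align}
We omit paths of zero weight.
The remaining $q_t$ are positive and smooth for $t > 0$, the sum is finite, and the simplices are compact and independent of $t$.
We may therefore differentiate under the sum and the integral.

\emph{Log-convexity of the loop weights.}
Now let $\kappa = 0$, so that all cycle affinities vanish.
Every edge within a communicating class lies on a directed simple cycle.
This cycle has either length two or affinity zero, and in both cases the reverse edge is present.
By Kolmogorov's criterion, the class carries weights $\pi_i > 0$ with $W_{ij} \pi_j = W_{ji} \pi_i$.

A trajectory from $x$ to $x$ stays in the class of $x$, so in $g_{U,x}$ we may replace $U$ by its intersection with that class.
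There, the matrix $\pi_i^{-1/2} W_{ij} \pi_j^{1/2}$ is symmetric, and its exponential has the same diagonal as $e^{\tau W_U}$.
The spectral theorem gives the familiar representation \cite{Kei79}
\begin{align}
g_{U,x}(\tau) = \sum_\nu c_\nu e^{-\lambda_\nu \tau}, \qquad c_\nu \geq 0, \quad \lambda_\nu \in \mathbb{R} .
\end{align}
Thus $(\ln g_{U,x})''(\tau) \geq 0$, since this is the variance of $\lambda_\nu$ under the weights $c_\nu e^{-\lambda_\nu \tau}/g_{U,x}(\tau)$.
From Eq.~\eqref{le-law},
\begin{align}
- \partial_t^2 \ln q_t(\gamma,\xi) = \frac{n}{t^2} - \sum_{k=0}^n \xi_k^2 \, (\ln g_k)''(t \xi_k) \leq \frac{n}{t^2} . \label{curvature}
\end{align}

\emph{Conclusion.}
We apply the Cauchy-Schwarz inequality to the time derivative of Eq.~\eqref{le-marginal} and sum over $i$.
Normalization gives $\sum_\gamma \int d\xi \, \partial_t^2 q_t = 0$, and hence
\begin{align}
I(t) \leq \sum_\gamma \int d\xi \ \frac{(\partial_t q_t)^2}{q_t} = - \sum_\gamma \int d\xi \ q_t \, \partial_t^2 \ln q_t \leq \frac{\av{n}_t}{t^2} .
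\end{align}
This proves Eq.~\eqref{main2}.
The first inequality is the data-processing step that, applied to the full trajectory, yields the kinetic bound in Eq.~\eqref{known}.

\section{Bound by the cycle affinities} \label{app-driving}

We fix $t$ and compare $p(s)$, $0 < s \leq t$, with its time average.
For stationary currents, the estimate \eqref{tanh} below is used in Ref.~\cite{Ohg23}, and bounding a circulation cycle by cycle is a known method for obtaining sector conditions \cite{Mat06,Jia26}.
Here we apply these tools to the time-averaged current, which has both a cyclic and an acyclic part.

\emph{Time-averaged current.}
Define
\begin{align}
\rho = \frac{1}{t} \int_0^t ds \ p(s), \qquad u_i(s) = \frac{p_i(s)}{\rho_i}, \qquad \text{so that} \qquad \int_0^t ds \ u_i(s) = t, \qquad W\rho = \frac{p(t) - p(0)}{t} . \label{average}
\end{align}
We orient each connected pair of states once, as $e = (j \to i)$, in such a way that $F_e^+ = W_{ij} \rho_j \geq F_e^- = W_{ji} \rho_i$.
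In sums over $e$, the letters $j$ and $i$ always denote the tail and the head of $e$.
Let $J_e = F_e^+ - F_e^-$ and $T_e = F_e^+ + F_e^-$, so that $2F_e^- \leq T_e \leq 2F_e^+$.
At time $s$, Eq.~\eqref{identities} becomes
\begin{align}
I(s) = \sum_e \big[ F_e^- (u_j - u_i) + J_e u_j \big] \delta_e a, \qquad D(s) = \sum_e \big( F_e^+ u_j + F_e^- u_i \big) (\delta_e a)^2 . \label{ID-edge}
\end{align}
The flow $J$ has net inflow $W\rho$, and $\frac{1}{2} \sum_i \vert (W\rho)_i \vert \leq 1/t$.
By Appendix~\ref{app-flow},
\begin{align}
J_e = P_e + \sum_{c \ni e} w_c, \qquad P_e \geq 0, \qquad \sum_e P_e \leq \frac{\ell}{t},
\end{align}
where $P$ collects the paths.
Each cycle $c$ has at least three edges, since every pair was oriented only once.
We introduce
\begin{align}
E(s) = \sum_e T_e \big( \delta_e \sqrt{u} \big)^2, \qquad B(s) = \sum_e P_e u_j, \qquad \text{with} \qquad \int_0^t ds \ B(s) = t \sum_e P_e \leq \ell . \label{EB}
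\end{align}

\emph{Three contributions to $I$.}
For the first term in Eq.~\eqref{ID-edge}, we use $(u_j - u_i)^2 \leq 2 (u_i + u_j) (\delta_e \sqrt{u})^2$.
The Cauchy-Schwarz inequality gives
\begin{align}
\Big( \sum_e F_e^- (u_j - u_i) \delta_e a \Big)^2 \leq \Big( \sum_e 2 F_e^- \big( \delta_e \sqrt{u} \big)^2 \Big) \Big( \sum_e F_e^- (u_i + u_j) (\delta_e a)^2 \Big) \leq E D . \label{part1}
\end{align}
Since $P_e \leq F_e^+$, the paths contribute
\begin{align}
\Big( \sum_e P_e u_j \, \delta_e a \Big)^2 \leq B \sum_e P_e u_j (\delta_e a)^2 \leq B D . \label{part2}
\end{align}

On a cycle $c$ of the decomposition, put $z_e = J_e/T_e = \tanh [ \frac{1}{2} \ln (F_e^+/F_e^-) ] \in (0,1]$.
The logarithms are positive and add up to $\mathcal{A}_c$, because the factors $\rho$ cancel around the cycle.
Concavity of $\tanh$ on the positive axis gives
\begin{align}
\sum_{e \in c} z_e \leq n_c \tanh \frac{\mathcal{A}_c}{2 n_c} \leq \kappa , \label{tanh}
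\end{align}
and this also holds for $\mathcal{A}_c = \infty$, since $z_e \leq 1$.
Let $u_*$ be the minimum of $u(s)$ on $c$.
Going around the cycle from a minimizing state to $j$ and back shows that
\begin{align}
0 \leq u_j - u_* \leq 2 \sqrt{u_j} \big( \sqrt{u_j} - \sqrt{u_*} \big) \leq \sqrt{u_j} \sum_{e' \in c} \big\vert \delta_{e'} \sqrt{u} \big\vert .
\end{align}
As $\sum_{e \in c} \delta_e a = 0$, we may subtract $u_*$ from $u_j$ in the contribution of $c$.
Two applications of the Cauchy-Schwarz inequality with Eq.~\eqref{tanh} then give
\begin{align}
\Big\vert \sum_{e \in c} u_j \, \delta_e a \Big\vert
\leq \Big( \sum_{e \in c} \big\vert \delta_e \sqrt{u} \big\vert \Big) \Big( \sum_{e \in c} \sqrt{u_j} \, \vert \delta_e a \vert \Big)
\leq \kappa \bigg( \sum_{e \in c} \frac{(\delta_e \sqrt{u})^2}{z_e} \bigg)^{1/2} \bigg( \sum_{e \in c} \frac{u_j (\delta_e a)^2}{z_e} \bigg)^{1/2} .
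\end{align}
We multiply by $w_c$ and apply the Cauchy-Schwarz inequality to the sum over cycles.
On every edge that belongs to one of the cycles, $\sum_{c \ni e} w_c / z_e \leq J_e/z_e = T_e \leq 2 F_e^+$.
Therefore
\begin{align}
\Big\vert \sum_c w_c \sum_{e \in c} u_j \, \delta_e a \Big\vert \leq \kappa \sqrt{2 E D} . \label{part3}
\end{align}

Combining Eqs.~\eqref{part1}, \eqref{part2} and \eqref{part3}, we have $I \leq R \sqrt{D}$, where $R = \sqrt{B} + (1 + \sqrt{2} \kappa) \sqrt{E}$.
In particular, $R > 0$ and $d_s (1/I) = D/I^2 \geq 1/R^2$.
We integrate from $s_0 > 0$ to $t$, drop the positive term $1/I(s_0)$ and let $s_0 \to 0$, which gives
\begin{align}
\frac{1}{I(t)} \geq \int_0^t \frac{ds}{R(s)^2} . \label{inverse-I}
\end{align}

\emph{Entropy estimate.}
It remains to bound $E$, for which we adapt the standard comparison between entropy dissipation and the Dirichlet form of $\sqrt{u}$ \cite{Dia96}.
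The relative entropy $H(s) = \sum_i p_i(s) \ln u_i(s)$ is nonnegative and continuous on $[0,t]$.
In terms of the Shannon entropy $S$,
\begin{align}
\frac{1}{t} \int_0^t ds \ H(s) = S(\rho) - \frac{1}{t} \int_0^t ds \ S(p(s)) \leq \ln N . \label{H-mean}
\end{align}
The inequality $\ln x \leq 2 (\sqrt{x} - 1)$ implies $u_j \ln (u_i/u_j) \leq (u_i - u_j) - (\sqrt{u_i} - \sqrt{u_j})^2$.
With Eqs.~\eqref{sbp} and \eqref{average}, we find for $s > 0$
\begin{align}
d_s H = \sum_{i \neq j} W_{ij} \rho_j \, u_j \ln \frac{u_i}{u_j} \leq \sum_i u_i(s) (W\rho)_i - E(s) \leq \frac{1}{t} \sum_i u_i(s) p_i(t) - E(s) .
\end{align}
The first term on the right is nonnegative, and by Eq.~\eqref{average} its integral over $[0,t]$ equals one.
We multiply by $\chi(s) = \min\{1, s/(\epsilon t)\}$ and integrate by parts.
The boundary term at $s \to 0$ vanishes because $H$ is bounded, so Eq.~\eqref{H-mean} yields
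\begin{align}
\int_0^t ds \ \chi E \leq 1 - H(t) + \frac{1}{\epsilon t} \int_0^{\epsilon t} ds \ H \leq 1 + \frac{\ln N}{\epsilon} . \label{E-int}
\end{align}

\emph{Conclusion.}
Minkowski's inequality with Eqs.~\eqref{EB} and \eqref{E-int} gives
\begin{align}
\bigg( \int_0^t ds \ \chi R^2 \bigg)^{1/2} \leq \sqrt{\ell} + (1 + \sqrt{2} \kappa) \sqrt{1 + \epsilon^{-1} \ln N} .
\end{align}
On the other hand, the Cauchy-Schwarz inequality and Eq.~\eqref{inverse-I} give
\begin{align}
t \Big( 1 - \frac{\epsilon}{3} \Big) = \int_0^t ds \ \sqrt{\chi} \leq \bigg( \int_0^t ds \ \chi R^2 \bigg)^{1/2} \bigg( \int_0^t \frac{ds}{R^2} \bigg)^{1/2} \leq \frac{1}{v_I(t)} \bigg( \int_0^t ds \ \chi R^2 \bigg)^{1/2} .
\end{align}
Together, these two estimates prove Eq.~\eqref{main3}.

\end{document}
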